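# Convergence of the Augmented Lagrangian Multiplier Network without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-wise constraints in safe reinforcement learning (RL) call for a Lagrange multiplier that is a function of the state. The augmented Lagrangian multiplier network (ALaM) learns this function by regression. Its existing guarantee is weak convergence, and it requires a concave return, convex constraints, an optimal multiplier and an exact regression. We prove convergence without convexity. The return and the violation of the last policy converge whether or not an optimal multiplier exists. The multipliers converge strongly and almost everywhere exactly when one exists. For continuous systems, the policies converge strongly to the set of optimal safe actions. The cumulative violation over $K$ iterations is $o(\sqrt K)$, and we determine its sharp exponent under a Hölder sensitivity condition. These cumulative bounds hold for an arbitrary multiplier network whose output scale and bias are fitted. We also prove global guarantees for single-loop versions, which replace the nonconvex policy subproblem by one greedy step and one Bellman backup.

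## I. Introduction

Reinforcement learning is increasingly used to control vehicles and robots, where a single unsafe state can be unacceptable. A constrained Markov decision process (CMDP) limits only an expected total cost. State-wise constraints ask for safety from each initial state, and their Lagrangian treatment leads to a multiplier network [2]. Multi-timescale analyses of such networks give convergence to local solutions [3].

Zhang, Yang, Lyu, Li and Zhang [1] introduced ALaM, which adds a quadratic penalty and regresses the multiplier onto a dual target. They prove that the multipliers converge weakly and that weak cluster points of the policies are optimal. Their argument identifies ALaM with the dual proximal point method [4]. It assumes a concave return and a convex feasibility function, both weak-to-norm continuous in the policy. It also uses exact policy minimization, exact regression and, implicitly, the existence of a dual solution. The authors point to the continuum of constraints as the obstacle to removing convexity through occupancy measures.

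Other theories do not cover this setting. For convex problems, Andrews, Carpentier and Taylor [5] dispense with dual attainment, and Frick and Grasmair [6] obtain rates under Hölder-type conditions. Lu et al. [7] prove last-iterate convergence of an augmented Lagrangian method for CMDPs, through a linear program with finitely many constraints. For nonconvex problems, Burachik and Liu [8] obtain strong dual convergence of a deflected subgradient method. This is the closest analogue of our Theorem 1, but their penalty parameter is itself a dual variable, whereas ALaM caps it at an arbitrary level. Massiani et al. [9] show that a constant penalty is exact when the time to failure is bounded. Feasible policy iteration [10] is a different algorithm, based on region-wise updates.

Our analysis rests on the sign of the feasibility function. The paper makes three contributions.

- **Convergence without convexity.** Model-free feasibility functions are necessarily nonnegative. For such functions and any policy class, ALaM converges in the last iterate, and its multipliers converge strongly if and only if a dual solution exists (Theorems 1 and 2). Signed constraints are covered after taking positive parts, a step that cannot be omitted.
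- **Sharp rates with arbitrary networks.** We bound the cumulative violation and the error in the return, with matching examples. These bounds need no assumption on the approximation power of the multiplier network (Theorem 3).
- **Single-loop convergence.** We remove the global policy minimization, both for exact state-wise multipliers (Theorem 4) and for bounded networks with a fitted bias (Theorem 5).

## II. Preliminaries

### A. Reinforcement learning with state constraints

Let $\mathcal X$ and $\mathcal A$ be Borel state and action spaces. The dynamics are $x_{t+1}=f(x_t,a_t)$, the reward $r$ is bounded, the discount is $\gamma\in(0,1)$, and the initial distribution is $\mu$. A trajectory is *safe* if $h(x_t)\le0$ for all $t$. The class $\Pi$ is any set of Borel policies $\pi:\mathcal X\to\mathcal A$, for instance a family of neural networks. We write $V^\pi(x)$ for the discounted return from $x$, and $J(\pi)=\int V^\pi d\mu$.

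Let $H=L^2(\mu)$, with norm $\|\cdot\|$ and nonnegative cone $H_+$. The $L^1(\mu)$ norm is $\|\cdot\|_1$, and $u_+=\max\{u,0\}$.

### B. Feasibility function

A feasibility function satisfies $F^\pi(x)\le0$ exactly when the trajectory of $\pi$ from $x$ is safe, and it is the fixed point of a monotone $\gamma$-contraction [1], [10]. The problem is

$$
J^\star=\sup\{J(\pi):\ \pi\in\Pi,\ F^\pi\le0\ \ \mu\text{-a.e.}\}.\tag{1}
$$

In model-free learning, the contraction is a one-step recursion

$$
F^\pi(x)=\varphi\big(h(x),F^\pi(f(x,\pi(x)))\big),\tag{2}
$$

where $\varphi(s,u)$ is nondecreasing and $\gamma$-Lipschitz in $u$. The cost value function uses $\mathbf 1_{s>0}+\gamma u$, the constraint decay function uses $\mathbf 1_{s>0}+\gamma u\mathbf 1_{s\le0}$, and the discounted reachability function uses $\max\{s,\gamma u\}$. Since the dynamics are unknown, the same $\varphi$ must be valid for all of them. This requirement determines the sign.

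**Lemma 1.** *Suppose (2) yields a feasibility function on every system with finitely many states. Then every bounded solution of (2), on any system, is nonnegative.*

*Proof.* Let $u_s$ be the fixed point of $\varphi(s,\cdot)$. A one-state system shows that $u_s\le0$ if and only if $s\le0$. For $s\le0$, take a chain of $n$ states with $h=s$, followed by an absorbing state with $h=1$. The value at the head is the $n$-th iterate of $\varphi(s,\cdot)$ at $u_1$. It is positive and tends to $u_s$, so $u_s=0$.

Thus $u_s\ge0$ for every $s$, and $\varphi(s,0)\ge\varphi(s,u_s)-\gamma u_s\ge0$. By monotonicity, the iterates of (2) from zero are nonnegative. They converge uniformly to any bounded solution. ∎

Henceforth $F^\pi\ge0$. A signed constraint, such as a cost value minus a tolerance, is replaced by its positive part. This leaves problem (1) unchanged.

## III. Augmented Lagrangian multiplier network

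For $\lambda\in H_+$, the augmented Lagrangian of [1] becomes

$$
\begin{aligned}
L(\pi,\lambda,\rho)&=-J(\pi)+\frac{\|(\lambda+\rho F^\pi)_+\|^2-\|\lambda\|^2}{2\rho}\\
&=-J(\pi)+\langle\lambda,F^\pi\rangle+\frac\rho2\|F^\pi\|^2 .
\end{aligned}
$$

Starting from $\lambda^0\in H_+$, the policy and multiplier updates are

$$
L(\pi^{k+1},\lambda^k,\rho_k)\le\inf_{\pi\in\Pi}L(\pi,\lambda^k,\rho_k)+\varepsilon_k,\tag{3}
$$

$$
\lambda^{k+1}=\lambda^k+\rho_kF^{\pi^{k+1}}.\tag{4}
$$

The penalty factors may be any nondecreasing sequence with $\rho_0>0$ and a finite limit $\bar\rho$. This includes the capped adaptive rule of [1]. The errors $\varepsilon_k\ge0$, which are zero in [1], have a finite sum $\bar\varepsilon$ unless stated otherwise.

## IV. Convergence analysis

Let $d(\lambda)=\inf_\pi\{-J(\pi)+\langle\lambda,F^\pi\rangle\}$, and let $\Omega^\star$ be the possibly empty set of its maximizers on $H_+$.

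**Assumption 1.** Problem (1) is feasible, $R=\sup J-\inf J$ is finite, and $0\le F^\pi\le B$ for a constant $B$.

No topology or linear structure on $\Pi$ is involved. In this generality, the relevant value is the best return at vanishing violation:

$$
J^\dagger=\lim_{\delta\downarrow0}\ \sup\{J(\pi):\|F^\pi\|_1\le\delta\}\ \ge J^\star .
$$

Theorem 2 shows that $J^\dagger=J^\star$ for continuous systems, and also under the continuity assumption of [1]. Put $G(\pi)=J(\pi)-J^\dagger\le R$. Assumption 1 is in force throughout this section.

**Lemma 2.** *For $\lambda\in H_+$ and $\rho>0$, we have $d(\lambda)\le\inf_\pi L(\pi,\lambda,\rho)\le-J^\dagger$. Moreover, $\sup_{H_+}d=-J^\dagger$. Hence $\lambda\in\Omega^\star$ if and only if $G(\pi)\le\langle\lambda,F^\pi\rangle$ for all $\pi$.*

*Proof.* Choose $\pi_n$ with $\|F^{\pi_n}\|_1\to0$ and $J(\pi_n)\to J^\dagger$. Since $\|F^{\pi_n}\|^2\le B\|F^{\pi_n}\|_1$, we have $L(\pi_n,\lambda,\rho)\to-J^\dagger$. This gives the first claim.

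Given $\tau>0$, choose $\delta>0$ such that $G(\pi)\le\tau$ whenever $\|F^\pi\|_1\le\delta$. Then

$$
G(\pi)\le\tau+(R/\delta)\|F^\pi\|_1\quad\text{for all }\pi,\tag{5}
$$

so the constant multiplier $R/\delta$ has dual value at least $-J^\dagger-\tau$. ∎

The next inequality is a version of the quadratic drift estimate for virtual queues [11]. Nonnegativity makes it valid on an arbitrary set of iterations, which is what gives last-iterate statements.

**Lemma 3.** *Let real numbers satisfy $l_0\ge0$, $l_{k+1}=l_k+\rho_ku_k$ and $0\le z_k\le u_k$. For every finite index set $I$,*

$$
\frac{\rho_0}2\Big(\sum_{k\in I}z_k\Big)^2\le\sum_{k\in I}\Big(l_kz_k+\frac{\rho_k}2z_k^2\Big).
$$

*Proof.* Use $l_k\ge\rho_0\sum_{j\in I,\,j<k}z_j$ and $\rho_k\ge\rho_0$, and expand the square. ∎

**Lemma 4.** *For every finite $I\subset\{1,2,\dots\}$,*

$$
\frac{\rho_0}2\Big\|\sum_{k\in I}F^{\pi^k}\Big\|^2\le\sum_{k\in I}G(\pi^k)+\bar\varepsilon.\tag{6}
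$$

*For each $\delta>0$, at most $2(R+\bar\varepsilon)/(\rho_0\delta^2)$ iterates of the entire run have $\|F^{\pi^k}\|_1\ge\delta$. Moreover, $G(\pi^k)\to0$.*

*Proof.* Lemma 2 and (3) give

$$
0\le\langle\lambda^k,F^{\pi^{k+1}}\rangle+\frac{\rho_k}2\|F^{\pi^{k+1}}\|^2\le G(\pi^{k+1})+\varepsilon_k.\tag{7}
$$

Apply Lemma 3 at each state with $z_k=u_k=F^{\pi^{k+1}}(x)$, and integrate. This proves (6).

If $n\ge1$ iterates have violation at least $\delta$, then (6) and $\|\cdot\|_1\le\|\cdot\|$ give $\rho_0n^2\delta^2/2\le n(R+\bar\varepsilon)$. Hence $\|F^{\pi^k}\|_1\to0$. Now (5) gives $\limsup G(\pi^k)\le0$, and (7) gives $\liminf G(\pi^k)\ge0$. ∎

We first settle the behavior of the multipliers.

**Theorem 1.** *The following are equivalent:*

1. *$\Omega^\star\ne\emptyset$;*
2. *$\{\lambda^k\}$ is bounded in $H$;*
3. *$\{\lambda^k\}$ converges in the norm of $H$ and $\mu$-almost everywhere.*

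*In that case the limit $\lambda^\infty$ maximizes the augmented dual function $\inf_\pi L(\pi,\cdot,\bar\rho)$ on $H_+$, and $\lambda^\infty+\bar\rho B/2\in\Omega^\star$. If, in addition, $\Pi$ is convex, $J$ is concave and each $F^\pi(x)$ is convex in $\pi$, then $\lambda^\infty\in\Omega^\star$.*

*Proof.* Let $\hat\lambda\in\Omega^\star$ and $Z_K=\sum_{k=1}^KF^{\pi^k}$. By (6) and Lemma 2,

$$
\tfrac{\rho_0}2\|Z_K\|^2\le\|\hat\lambda\|\,\|Z_K\|+\bar\varepsilon .
$$

Since $0\le\lambda^K\le\lambda^0+\bar\rho Z_K$, statement 1 implies statement 2. The sequence $\{\lambda^k\}$ is pointwise nondecreasing, so statement 2 implies statement 3 by monotone and dominated convergence.

Assume statement 3. For each $\pi$, (3) gives $L(\pi,\lambda^k,\rho_k)\ge-J(\pi^{k+1})-\varepsilon_k$. Passing to the limit with Lemma 4 yields

$$
G(\pi)\le\langle\lambda^\infty,F^\pi\rangle+\frac{\bar\rho}2\|F^\pi\|^2\le\Big\langle\lambda^\infty+\frac{\bar\rho B}2,F^\pi\Big\rangle.\tag{8}
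$$

By Lemma 2, the first inequality says that $\lambda^\infty$ maximizes the augmented dual function. The second says that $\lambda^\infty+\bar\rho B/2\in\Omega^\star$, which proves statement 1.

In the convex case, apply the first inequality of (8) to $(1-t)\pi_n+t\pi$, with $\pi_n$ from the proof of Lemma 2. Letting $n\to\infty$ gives

$$
tG(\pi)\le t\langle\lambda^\infty,F^\pi\rangle+t^2\bar\rho\|F^\pi\|^2/2 .
$$

Divide by $t$ and let $t\downarrow0$. ∎

To identify the limit of the policies, we use a condition on the system itself. It allows $J$ and $F^\pi$ to be discontinuous in $\pi$.

**Assumption 2.** The spaces $\mathcal X,\mathcal A$ are compact metric spaces, $f,r,h$ are continuous, and $\Pi$ contains all Borel policies. The feasibility function satisfies $F^\pi(x_0)\ge\gamma^t\min\{1,h(x_t)\}$ along every trajectory of $\pi$.

The last condition holds for the three examples following (2). Let $\mathcal X_0$ be the set of states that admit a safe action sequence. For $x\in\mathcal X_0$, let $V^\star(x)$ be the best return of such a sequence, and let $\mathcal A^\star(x)$ be the set of first actions of the best sequences.

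For rates we use the sensitivity condition

$$
G(\pi)\le\kappa\|F^\pi\|_1^\alpha\quad\text{for all }\pi,\qquad \alpha\in(0,1],\tag{9}
$$

and set $\beta=(1-\alpha)/(2-\alpha)$. The case $\alpha=1$ means that a constant penalty is exact, as in [9].

**Theorem 2.**

1. *We have $\|F^{\pi^k}\|\to0$, $J(\pi^k)\to J^\dagger$ and $\sum_{k=1}^K\|F^{\pi^k}\|_1=o(\sqrt K)$.*
2. *Under (9), uniformly over sets $I$ of $n\ge1$ iterations,*
$$
\sum_{k\in I}\|F^{\pi^k}\|_1=O(n^\beta),\qquad\sum_{k\in I}|J(\pi^k)-J^\dagger|=O(n^{2\beta}).
$$
*In particular, only $O(\delta^{-(2-\alpha)})$ iterates have violation at least $\delta$.*
3. *Suppose $\Pi$ is sequentially compact in a topology for which $J$ and $\pi\mapsto F^\pi\in H$ are sequentially continuous. Then $J^\dagger=J^\star$, and every sequential cluster point of $\{\pi^k\}$ solves (1).*
4. *Under Assumption 2, $J^\dagger=J^\star$ and the whole sequence satisfies*
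$$
\|V^{\pi^k}-V^\star\|\to0,\qquad\big\|\operatorname{dist}(\pi^k(\cdot),\mathcal A^\star(\cdot))\big\|\to0 .
$$

*Proof.* Part 1 follows from Lemma 4, because the right side of (6) is $o(K)$ for $I=\{1,\dots,K\}$.

For part 2, put $s=\sum_{k\in I}\|F^{\pi^k}\|_1$. By (6), (9) and concavity,

$$
\rho_0s^2/2\le\kappa n^{1-\alpha}s^\alpha+\bar\varepsilon,
$$

so $s=O(n^\beta)$. By (7) and (9), $|G(\pi^k)|\le\kappa\|F^{\pi^k}\|_1^\alpha+\varepsilon_{k-1}$. The second bound follows because $1-\alpha+\alpha\beta=2\beta$. The count follows from $n\delta\le s$.

For part 3, a cluster point of the sequence $\pi_n$ from Lemma 2 is feasible and has return $J^\dagger$, so $J^\dagger=J^\star$. By part 1, every cluster point of $\{\pi^k\}$ has the same two properties.

For part 4, we first construct an optimal policy. The safe pairs of an initial state and an action sequence form a compact subset of $\mathcal X\times\mathcal A^{\mathbb N}$, on which the return is continuous. Hence $\mathcal X_0$ is compact, and $V^\star$ is attained and upper semicontinuous. Concatenating action sequences gives

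$$
V^\star(x)=\max_{a:\,f(x,a)\in\mathcal X_0}\{r(x,a)+\gamma V^\star(f(x,a))\},\qquad x\in\mathcal X_0.
$$

An upper semicontinuous function on a closed subset of $\mathcal X\times\mathcal A$, with $\mathcal A$ compact, has a Borel selector of its maximizers in $a$ [12, Prop. 7.33]. Such a selector $\pi^\star$, extended by a constant outside $\mathcal X_0$, keeps $\mathcal X_0$ invariant and has return $V^\star$ there. Feasibility gives $\mu(\mathcal X_0)=1$, so $\pi^\star$ is feasible.

Now take any policies with $\|F^{\pi_n}\|_1\to0$. Each subsequence has a further subsequence along which $F^{\pi_n}(x)\to0$ for almost every $x$. Fix such an $x$, and a cluster point of the action sequences generated from it. If that cluster point had $h(x_t)>0$ for some $t$, continuity and Assumption 2 would bound $F^{\pi_n}(x)$ away from zero along a subsequence. Every cluster point is therefore safe, and $\limsup V^{\pi_n}(x)\le V^\star(x)$. Bounded convergence gives

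$$
\|(V^{\pi_n}-V^\star)_+\|_1\to0.
$$

It follows that $J^\dagger\le J(\pi^\star)\le J^\star\le J^\dagger$.

For the iterates we also have $\int(V^{\pi^k}-V^\star)\,d\mu\to0$. Thus $V^{\pi^k}\to V^\star$ in $L^1$, and in $H$ by boundedness. Each subsequence now has a further subsequence along which both $F^{\pi^k}\to0$ and $V^{\pi^k}\to V^\star$ almost everywhere. The cluster points of the action sequences are then safe and optimal, so $\operatorname{dist}(\pi^k(x),\mathcal A^\star(x))\to0$ almost everywhere along it. This distance is $\mu$-measurable, since its strict sublevel sets are projections of Borel sets. Bounded convergence completes the proof. ∎

For nonnegative feasibility functions, Theorem 1 and part 3, with the weak topology, contain both theorems of [1]. Clipping also preserves multipliers. If a signed problem has a saddle point with multiplier $\hat\lambda$, then $J(\pi)-J^\star\le\langle\hat\lambda,F^\pi\rangle\le\langle\hat\lambda,F^\pi_+\rangle$. The clipped problem therefore has $J^\dagger=J^\star$ and $\hat\lambda\in\Omega^\star$, and its multipliers converge strongly.

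## V. Practical implementations

An implementation neither fits the dual target exactly nor solves (3) globally. We remove these idealizations separately and then together.

### A. Multiplier networks of finite capacity

Let $N^k\in H_+$ be the output of any network after any training procedure. Replace (4) by a least-squares fit of its scale and bias:

$$
\lambda^{k+1}=a_kN^k+b_k,\qquad(a_k,b_k)\in\operatorname*{argmin}_{a,b\ge0}\big\|aN^k+b-\lambda^k-\rho_kF^{\pi^{k+1}}\big\|.\tag{10}
$$

The residual of this regression need not be small.

**Theorem 3.** *Under Assumption 1, for every sequence $\{N^k\}$, the iteration (3), (10) satisfies*

$$
\sum_{k=1}^K\|F^{\pi^k}\|_1=o(\sqrt K),\qquad\sum_{k=1}^K|J(\pi^k)-J^\dagger|=o(K).
$$

*Under (9), these sums are $O(K^\beta)$ and $O(K^{2\beta})$. In particular, the last iterate converges in violation and return when $\alpha=1$.*

*Proof.* Put $t^k=\lambda^k+\rho_kF^{\pi^{k+1}}$. Then $\lambda^{k+1}$ is the projection of $t^k$ onto the closed convex cone generated by $N^k$ and $1$. Hence $\|\lambda^{k+1}\|\le\|t^k\|$ and $\langle\lambda^{k+1},1\rangle\ge\langle t^k,1\rangle$.

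Inequality (7) uses only $\lambda^k\in H_+$, so it still holds. It gives $\|t^k\|^2\le\|\lambda^k\|^2+2\bar\rho(G(\pi^{k+1})+\varepsilon_k)$. Summing these estimates yields

$$
\Big(\rho_0\sum_{k=1}^K\|F^{\pi^k}\|_1\Big)^2\le\|\lambda^K\|^2\le\|\lambda^0\|^2+2\bar\rho\Big(\sum_{k=1}^KG(\pi^k)+\bar\varepsilon\Big).\tag{11}
$$

Since $G\le R$, the cumulative violation is $O(\sqrt K)$. Then (5) and $G(\pi^k)\ge-\varepsilon_{k-1}$ give $\sum_{k\le K}|G(\pi^k)|=o(K)$. Substituting this into (11) gives the $o(\sqrt K)$ bound. Under (9), repeat the proof of Theorem 2(2) with (11) in place of (6). ∎

### B. Single-loop policy update

The actor in [1] optimizes a state-wise loss built from the critics. We analyze this update without sampling noise or entropy regularization. Each state now weighs risk with its own multiplier, so the usual policy improvement argument is unavailable.

In the rest of this section we allow a transition kernel $P(\cdot\mid x,a)$, which includes deterministic dynamics. Normalize $0\le r\le1$, and put $c=\mathbf 1_{h>0}$ and $B=1/(1-\gamma)$. Let $F^\pi$ be the expected discounted cost. We write $Pu(x,a)=\int u\,dP(\cdot\mid x,a)$ and $P_\pi u(x)=Pu(x,\pi(x))$.

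Start from $V_0=V^{\pi^0}$, $F_0=F^{\pi^0}$ and a bounded Borel $\lambda^0\ge0$. Define

$$
Q_k=r+\gamma PV_k,\qquad Q^c_k=c+\gamma PF_k,\qquad\ell_k(x,u)=\lambda^k(x)u+\tfrac{\rho_k}2u^2 .
$$

One iteration takes a Borel policy $\pi^{k+1}$ and sets, at every state,

$$
\pi^{k+1}(x)\ \text{ an }\varepsilon_k\text{-maximizer of }\ a\mapsto Q_k(x,a)-\ell_k(x,Q_k^c(x,a)),\tag{12}
$$

$$
V_{k+1}(x)=Q_k(x,\pi^{k+1}(x)),\qquad F_{k+1}(x)=Q^c_k(x,\pi^{k+1}(x)),\tag{13}
$$

$$
\lambda^{k+1}=\lambda^k+\rho_kF_{k+1}.\tag{14}
$$

The critics $V_k,F_k\in[0,B]$ are the true values of playing $\pi^k,\dots,\pi^1$ and then $\pi^0$ forever. Such nonstationary policies are familiar from approximate value iteration [13]. To treat the stationary policy $\pi^k$, we use a bounded density condition, as in [14].

**Assumption 3.** There are a probability measure $\nu$ and a constant $C$ with $P(\cdot\mid x,a)\le C\nu$ for all $x,a$. The space $\mathcal A$ is compact metric. For each $x$, the reward is continuous in $a$, and the kernel is continuous in $a$ in total variation.

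Every finite MDP, deterministic or not, satisfies this assumption. We use the measurable maximum theorem [15, Thm. 18.19]. It concerns a function measurable in $x$ and continuous in $a$, maximized over a measurable correspondence with nonempty compact values. The maximum is then measurable, and the maximizers form such a correspondence and have a measurable selector.

Under Assumption 3, this theorem makes (12) solvable. Together with the contraction principle, it also defines

$$
F^\star=\min_a(c+\gamma PF^\star),\qquad g=c+\gamma PF^\star-F^\star\ge0,
$$

$$
\mathcal A_0(x)=\{a:g(x,a)=0\},\qquad V^\star(x)=\max_{a\in\mathcal A_0(x)}(r+\gamma PV^\star)(x,a).
$$

Let $\pi^\star$ select the last maximum, so that $F^{\pi^\star}=F^\star$ and $V^{\pi^\star}=V^\star$. Every policy satisfies

$$
F^\pi-F^\star=\sum_{t\ge0}\gamma^tP_\pi^t\,g(\cdot,\pi(\cdot)).\tag{15}
$$

Thus $\mathcal X_0=\{F^\star=0\}$ is again the set from which safety is possible, and $V^\star$ is the best safe return on it. Actions in $\mathcal A_0$ keep $\mathcal X_0$ invariant almost surely. The distance to these actions is measured by

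$$
\eta(x,a)=\min_{a'\in\mathcal A_0(x)}\big\{|r(x,a)-r(x,a')|+B\|P(\cdot\mid x,a)-P(\cdot\mid x,a')\|_{\rm TV}\big\}.
$$

**Theorem 4.** *Consider the iteration (12)–(14).*

1. *For arbitrary dynamics, every Borel policy $\bar\pi$, every state $x$ and every set $I$ of $n$ iterations,*
$$
\sum_{k\in I}\big(F_k(x)-F^{\bar\pi}(x)\big)_+\le B\sqrt{2(Bn+\bar\varepsilon)/\rho_0}+B^2 .
$$
2. *Under Assumption 3, $F^{\pi^k}(x)\to F^\star(x)$ at every state. For every $x\in\mathcal X_0$,*
$$
\sum_{k=1}^KF^{\pi^k}(x)=o(\sqrt K),\qquad\sum_{k=1}^K|V^{\pi^k}(x)-V^\star(x)|=o(K).
$$
3. *If also $\eta\le\kappa g^\alpha$ with $\alpha\in(0,1]$, these sums are $O(K^\beta)$ and $O(K^{2\beta})$, uniformly on $\mathcal X_0$. For $\alpha=1$, the multipliers converge pointwise on $\mathcal X_0$ to a bounded function. In every finite MDP, $\pi^k$ is safe and optimal on $\mathcal X_0$ for all large $k$.*

*Proof.* By (12) and (13), for every action $a$,

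$$
\ell_k(x,F_{k+1}(x))-\ell_k(x,Q_k^c(x,a))\le V_{k+1}(x)-Q_k(x,a)+\varepsilon_k.\tag{16}
$$

The function $\ell_k(x,\cdot)$ is increasing and superadditive on $[0,\infty)$. Hence, whenever $0\le z\le(F_{k+1}(x)-Q_k^c(x,a))_+$,

$$
\ell_k(x,z)\le(V_{k+1}(x)-Q_k(x,a))_++\varepsilon_k.\tag{17}
$$

*Step 1: arbitrary dynamics.* Put $\zeta_k=(F_{k+1}-Q_k^c(\cdot,\bar\pi))_+\le F_{k+1}$. By (17) and Lemma 3, the sum of $\zeta_k(x)$ over any $n$ indices is at most $\sqrt{2(Bn+\bar\varepsilon)/\rho_0}$, at every state. Iterating the inequality $F_{k+1}-F^{\bar\pi}\le\zeta_k+\gamma P_{\bar\pi}(F_k-F^{\bar\pi})$ gives

$$
(F_k-F^{\bar\pi})_+\le\sum_{t<k}\gamma^tP_{\bar\pi}^t\zeta_{k-1-t}+\gamma^kB .
$$

The kernel $P_{\bar\pi}$ does not depend on $k$, so summing over $I$ proves part 1.

*Step 2: error propagation.* From now on Assumption 3 holds. For bounded Borel $u\ge0$, put $[u]=\sup_{x,a}Pu(x,a)\le C\int u\,d\nu$. Suppose $u_k,v_k\ge0$ are bounded and $v_{k+1}\le u_k+\gamma[v_k]$. Then $[v_{k+1}]\le[u_k]+\gamma[v_k]$, and therefore

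$$
\sum_{k=1}^Kv_k\le\sum_{k<K}u_k+B\Big([v_0]+C\int\sum_{k<K}u_k\,d\nu\Big).\tag{18}
$$

Call a nonnegative sequence *$O(K^p)$-summable* if its partial sums are $O(K^p)$ uniformly in $x$. For $p>0$, call it *$o(K^p)$-summable* if they are also $o(K^p)$ at each $x$. Both properties pass from $(u_k)$ to $([u_k])$ and, by (18), to $(v_k)$. For the second property this uses dominated convergence.

*Step 3: the cost.* Put $W_k=F_k-F^\star$, which is nonnegative by induction. Part 1 with $\bar\pi=\pi^\star$ gives $W_k\to0$ pointwise. Moreover,

$$
g(x,\pi^{k+1}(x))=W_{k+1}(x)-\gamma P_{\pi^{k+1}}W_k(x)\le W_{k+1}(x).\tag{19}
$$

Put $\eta_k(x)=\eta(x,\pi^{k+1}(x))$, and let $\sigma_k(x)\in\mathcal A_0(x)$ be a measurable minimizer in its definition. By (19) and continuity, every cluster point of $\pi^{k+1}(x)$ lies in $\mathcal A_0(x)$. Thus $\eta_k\to0$ pointwise, and $\eta_k$ is uniformly bounded. By construction,

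$$
|V_{k+1}-Q_k(\cdot,\sigma_k)|\le\eta_k,\qquad Q_k^c(\cdot,\sigma_k)\le F^\star+\gamma[W_k].\tag{20}
$$

Apply (17) with $a=\sigma_k(x)$ and $z_k=(W_{k+1}-\gamma[W_k])_+$. Lemma 3 gives

$$
\frac{\rho_0}2\Big(\sum_{k<K}z_k\Big)^2\le\sum_{k<K}\eta_k+\bar\varepsilon,\qquad W_{k+1}\le z_k+\gamma[W_k].\tag{21}
$$

Since $(\eta_k)$ is $o(K)$-summable, Step 2 shows that $(W_k)$ is $o(\sqrt K)$-summable.

Let $S_K=\sup_x\sum_{k=1}^KW_k(x)$. If $\eta\le\kappa g^\alpha$, then (19) gives $\sum_{k<K}\eta_k\le\kappa K^{1-\alpha}S_K^\alpha$. By (18) and (21), $S_K^2=O(1+K^{1-\alpha}S_K^\alpha)$. So $(W_k)$ is $O(K^\beta)$-summable and $(\eta_k)$ is $O(K^{2\beta})$-summable.

By (15) and (19), $0\le F^{\pi^k}-F^\star\le W_k+B[W_k]$ for $k\ge1$, and $[W_k]\to0$ by dominated convergence. This proves all the claims on the cost.

*Step 4: the reward critic.* Call a sequence *small* if it is $o(K)$-summable in part 2, or $O(K^{2\beta})$-summable in part 3. Put

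$$
U_k=(V_k-V^\star)_+,\qquad D_k=\mathbf 1_{\mathcal X_0}(V^\star-V_k)_+ .
$$

By (20), $U_{k+1}\le\eta_k+\gamma[U_k]$, so $(U_k)$ is small.

On $\mathcal X_0$ we have $Q^c_k(\cdot,\pi^\star)\le[W_k]$, $Q_k(\cdot,\pi^\star)\ge V^\star-\gamma[D_k]$ and $\lambda^k\le\sup\lambda^0+\bar\rho S_k$. Hence (16) with $a=\pi^\star(x)$ gives

$$
D_{k+1}\le(\sup\lambda^0+\bar\rho S_k+\bar\rho B)[W_k]+\varepsilon_k+\gamma[D_k].
$$

The first term has partial sums $O(1+S_K)\sum_{k<K}[W_k]$. These are $O(\sqrt K)\,o(\sqrt K)=o(K)$ in part 2, and $O(K^{2\beta})$ in part 3. By Step 2, $(D_k)$ is small.

*Step 5: the true return.* Write $T_\pi V=r(\cdot,\pi)+\gamma P_\pi V$. With $\pi=\pi^{k+1}$ and $\sigma=\sigma_k$,

$$
V^\pi-V^\sigma=(T_\pi V^\pi-T_\sigma V^\pi)+\gamma P_\sigma(V^\pi-V^\sigma).
$$

The first term is at most $\eta_k$ in absolute value, so $|V^\pi-V^\sigma|\le\eta_k+B[\eta_k]$. On $\mathcal X_0$, (20) gives

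$$
V^\star-T_\sigma V^\star\le y_k:=D_{k+1}+\eta_k+[U_k].
$$

Since $\sigma$ takes values in $\mathcal A_0$ and keeps $\mathcal X_0$ invariant, $0\le V^\star-V^\sigma\le y_k+B[y_k]$ there. All these error sequences are small, which proves the bounds on the return.

For $\alpha=1$, $S_K$ is bounded, so the nondecreasing multipliers are uniformly bounded on $\mathcal X_0$. A finite MDP satisfies $\eta\le\kappa g$ for some $\kappa$, because $\eta$ vanishes wherever $g$ does. It has finitely many policies, so the summable errors are eventually zero. ∎

### C. Single-loop update with a bounded network

Finally, let $N^k:\mathcal X\to[0,M]$ be arbitrary Borel functions, and let $\nu$ be any replay distribution. Take $0\le\lambda^0\le M$, and replace (14) by

$$
\lambda^{k+1}=N^k+b_k,\qquad b_k=\operatorname*{argmin}_{b\ge0}\int(N^k+b-\lambda^k-\rho_kF_{k+1})^2\,d\nu.\tag{22}
$$

If the replay distribution contains unsafe states, the shared bias grows linearly. The multipliers then diverge and the scheme behaves like a penalty method, but the policies satisfy a uniform last-iterate bound.

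**Theorem 5.** *Consider (12), (13), (22) with arbitrary dynamics, $\nu(h>0)>0$ and $\varepsilon_k=O(1/k)$. There is a constant $C'$ such that, for all $k\ge1$, all $x$ and all Borel policies $\bar\pi$ with $F^{\bar\pi}(x)=0$,*

$$
F^{\pi^k}(x)\le C'/k,\qquad V^{\pi^k}(x)\ge V^{\bar\pi}(x)-C'/k .
$$

*Proof.* Let $m_j=\int\lambda^jd\nu$. By (22), $m_{j+1}=\max\{m_j+\rho_j\int F_{j+1}d\nu,\int N^jd\nu\}$. Since $F_{j+1}\ge c$,

$$
\rho_0\,\nu(h>0)\le m_{j+1}-m_j\le\bar\rho B+M,\qquad|\lambda^j-m_j|\le M .
$$

Fix a large $k$. Put $m=m_k$, $Y_j=V_j-mF_j$ and $Y^\pi=V^\pi-mF^\pi$. Let $\mathcal T_\pi$ be the Bellman operator for the reward $r-mc$, so that $Y_{j+1}=\mathcal T_{\pi^{j+1}}Y_j$. We claim that, for all $\pi$,

$$
Y_{j+1}\ge\mathcal T_\pi Y_j-e_j,\tag{23}
$$

with $e_j=B(1+m)$ for $j<k/2$ and $e_j=O((1+k-j)/k)$ for $k/2\le j\le k$.

The first case follows from $Q_j,Q_j^c\in[0,B]$. In the second, fix $x$ and put $\Delta=V_{j+1}-Q_j(\cdot,\pi)$ and $\Delta^c=F_{j+1}-Q_j^c(\cdot,\pi)$. Then (16) reads $\Delta-s\Delta^c\ge-\varepsilon_j$, where

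$$
s=\lambda^j+\tfrac{\rho_j}2\big(F_{j+1}+Q^c_j(\cdot,\pi)\big)=m_j+O(1).
$$

Both $s$ and $m$ are of order $k$, and $|s-m|=O(1+k-j)$. Multiplying by $m/s$ gives $\Delta-m\Delta^c\ge-(m/s)\varepsilon_j-B|1-m/s|$, which proves (23).

Put $\delta=\sum_{j\le k}\gamma^{k-j}e_j+\gamma^kB(1+m)=O(1/k)$. Iterating (23) with $\pi=\bar\pi$ gives $Y_{k+1}\ge Y^{\bar\pi}-\delta$. Taking $\pi=\pi^j$ gives $Y_{j+1}-Y_j\ge\gamma P_{\pi^j}(Y_j-Y_{j-1})-e_j$ for $j\ge1$, so $Y_{k+1}-Y_k\ge-\delta$. Therefore, for $\pi=\pi^{k+1}$,

$$
Y^\pi=Y_{k+1}+\sum_{t\ge1}\gamma^tP_\pi^t(Y_{k+1}-Y_k)\ge Y^{\bar\pi}-(1+B)\delta .
$$

At $x$ this reads $V^\pi(x)-mF^\pi(x)\ge V^{\bar\pi}(x)-O(1/k)$. Both bounds follow, because $F^\pi\ge0$, returns lie in $[0,B]$, and $m$ is of order $k$. Enlarging $C'$ covers small $k$. ∎

## VI. Examples

In each example, $\mu$ is a point mass at a state with $h=0$. Only the first action matters, and later rewards are zero.

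**The rates are sharp.** Fix $\alpha\in(0,1)$, and suppose a decision $u\in[0,1]$ gives $J=u^\alpha$ and $F=\theta u$. This has two realizations.

- In the first, an action $a\in[0,1]$ earns $a$ and leads to an absorbing state with $h=a^{1/\alpha}=u$. The reachability function gives $\theta=\gamma$.
- In the second, the action $u$ earns $u^\alpha$. It leads to an absorbing unsafe state with probability $u$, and to an absorbing safe state otherwise. Here $\theta=\gamma B$, Theorem 4(3) applies, and (12)–(14) coincides with (3)–(4) at the initial state.

No finite $\lambda$ satisfies $u^\alpha\le\lambda\theta u$ for all $u$, so $\Omega^\star=\emptyset$. The first realization meets the stated assumptions of [1], so Theorem 1 of that paper needs $\Omega^\star\neq\emptyset$ as an additional hypothesis.

Take $\lambda^0=0$, a constant penalty and exact updates. The $k$-th decision satisfies either $u_k=1$ or $\alpha u_k^{\alpha-1}=\theta\lambda^k$. Theorem 2(2) gives $\lambda^k=O(k^\beta)$, so $u_k\ge c_0k^{-1/(2-\alpha)}$ for some $c_0>0$. The orders $K^\beta$, $K^{2\beta}$ and $\delta^{-(2-\alpha)}$ in Theorems 2–4 are therefore attained. Since $\beta\to1/2$ as $\alpha\to0$, the exponents in $o(\sqrt K)$ and $o(K)$ cannot be lowered.

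**A discontinuous problem.** An action $a\in[0,1]$ earns $a$ and leads to the state $y=a$. Afterwards $y\mapsto\min\{qy,2\}$ with $q>1$, and $h(y)=y-1$. The cost value is $B\gamma^{n+2}$ for $q^{-n-1}<a\le q^{-n}$, which is neither continuous nor convex in $a$. Assumptions 1 and 2 hold, so the chosen action converges to the optimum $a=0$. A multiplier exists exactly when $\sup_n(q\gamma)^{-n}<\infty$. By Theorem 1, the multipliers converge if and only if $q\gamma\ge1$.

**The shift and the clipping are needed.** Let $\gamma=1/2$. One action is safe and earns $0$. The other earns $1$ and enters an absorbing unsafe state, so its cost value is $1$.

With $\rho=4$ and $\lambda^0=0$, ALaM always takes the safe action and $\lambda^\infty=0$, whereas $\Omega^\star=[1,\infty)$. Without convexity, the limit in Theorem 1 can thus lie outside $\Omega^\star$.

Now run the iteration of [1] on the unclipped constraint $F^\pi-1/2\le0$, with $\rho=1$ and $\lambda^0=3/4$. At $\lambda=3/4$, the augmented Lagrangian is $-1/2$ for the unsafe action and $-1/4$ for the safe one. At $\lambda=5/4$ these values are exchanged. The multiplier alternates between $3/4$ and $5/4$, and every second policy is infeasible. The monitored residual is $1/2\le1/\rho$, so the penalty is never increased.

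## VII. Conclusion

ALaM converges without convexity in the policy. The return and violation of its last iterate converge without a dual solution, and its multipliers converge strongly whenever one exists. Sharp cumulative rates survive arbitrary regression error once the output scale and bias are fitted. Single-loop updates also have global guarantees.

Two questions remain open for the single loop with exact state-wise multipliers: convergence of the return without Assumption 3, and last-iterate convergence of the return without the linear bound $\eta\le\kappa g$. Sampling noise and approximation error in the critics are not treated here.

## References

[1] J. Zhang, Y. Yang, Y. Lyu, S. E. Li, and L. Zhang, "Augmented Lagrangian multiplier network for state-wise safety in reinforcement learning," arXiv:2605.00667, 2026.

[2] H. Ma et al., "Feasible actor-critic: Constrained reinforcement learning for ensuring statewise safety," arXiv:2105.10682, 2021.

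[3] D. Yu, H. Ma, S. E. Li, and J. Chen, "Reachability constrained reinforcement learning," in *Proc. ICML*, 2022.

[4] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Math. Oper. Res.*, vol. 1, 1976.

[5] R. Andrews, J. Carpentier, and A. Taylor, "Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms," arXiv:2506.22428, 2025.

[6] K. Frick and M. Grasmair, "Regularization of linear ill-posed problems by the augmented Lagrangian method and variational inequalities," arXiv:1204.0771, 2012.

[7] M. Lu, M. Q. Lin, M. Chen, and S. Vaswani, "Augmented Lagrangian method for last-iterate convergence for constrained MDPs," arXiv:2605.11694, 2026.

[8] R. S. Burachik and X. Liu, "An inexact deflected subgradient algorithm in infinite dimensional spaces," arXiv:2302.02072, 2023.

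[9] P.-F. Massiani, S. Heim, F. Solowjow, and S. Trimpe, "Safe value functions," *IEEE Trans. Autom. Control*, 2023.

[10] Y. Yang et al., "Feasible policy iteration," arXiv:2304.08845, 2023.

[11] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[12] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, 1978.

[13] B. Scherrer and B. Lesner, "On the use of non-stationary policies for stationary infinite-horizon Markov decision processes," in *Proc. NeurIPS*, 2012.

[14] R. Munos and C. Szepesvári, "Finite-time bounds for fitted value iteration," *J. Mach. Learn. Res.*, vol. 9, 2008.

[15] C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis*, 3rd ed. Springer, 2006.
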